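\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textbf{\Large The Cost of Not Knowing the Group-Size Distribution in Group-Sequential Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
Two simple hypotheses are tested on i.i.d.\ observations that arrive in non-empty groups of i.i.d.\ random size. The size distribution $p$ is unknown, so the error levels $\alpha$ and $\beta$ must be respected for every $p$. We determine how close such a test can come to the optimal test for known $p$.

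Suppose that the log-likelihood ratio has a density and satisfies an exponential moment condition, and let $\alpha,\beta\to0$ at rates that are not too different. At every $p$ with finite mean, the excess in the average number of groups under the alternative is asymptotically at least $\sigma^2(p)/(2\log(1/\alpha))$, and symmetrically under the null hypothesis. The constant $\sigma^2(p)$ is explicit, and it is infinite exactly when the group size has infinite variance. A single test attains both bounds at every $p$ with a finite moment of order greater than two. The density assumption cannot be dropped: in a Bernoulli example, the exact order of the excess is $\{\log(1/\alpha)\log\log(1/\alpha)\}^{-1/2}$.}

\medskip
{\small\noindent\textbf{Keywords:} Sequential analysis; Random group sizes; Lower bounds; Overshoot; Wald--Wolfowitz optimality}

\medskip
{\small\noindent\textbf{Subject Classifications:} 62L10, 62L15, 60G40, 60K05.}

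\section{Introduction}

This article deals with sequential tests of two simple hypotheses when the data arrive in groups whose sizes the statistician does not control. The model is due to Mukhopadhyay and de Silva (2008), who introduced for it the random sequential probability ratio test (RSPRT). Novikov and Popoca-Jim\'enez (2021) proved that, for i.i.d.\ group sizes, the RSPRT has the optimum property of Wald and Wolfowitz (1948): no test with the same or smaller error probabilities has a smaller average cost under either hypothesis.

Their theory takes the distribution $p$ of the group sizes as known. This assumption may look superfluous, since $p$ cancels from the likelihood ratio. However, $p$ governs the overshoot, and hence the thresholds that produce prescribed error probabilities $\alpha$ and $\beta$. We ask how much of the optimality survives when the error constraints have to hold for every $p$.

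The earlier results we know of do not decide whether anything must be lost. Wald's thresholds $1/\alpha$ and $\beta$ are valid for every $p$, but their excess cost in general does not tend to zero. The renewal-theoretic corrections (Siegmund, 1985) require $p$. The boosting method of Fischer and Ramdas (2026) improves on Wald's thresholds with guaranteed error control, but is not claimed to be optimal. For general composite null hypotheses, Degenne and Serr\'e (2026) and Ramdas (2026) find the leading term of the minimal average sample number, and here that term is the same whether or not $p$ is known. Lorden (1977) attains the minimum to within $o(1)$ when there are finitely many candidate distributions. We need a continuum of candidates and a finer scale than $o(1)$.

Our main result concerns log-likelihood ratios with a density, under the regularity conditions of Section 2. If the group size has a finite moment of order greater than two, the least possible excess in the average number of groups is
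\[
\frac{\sigma^2(p)+o(1)}{2\log(1/\beta)}\quad\text{under }H_0,
\qquad
\frac{\sigma^2(p)+o(1)}{2\log(1/\alpha)}\quad\text{under }H_1,
\]
with $\sigma^2(p)$ given by \eqref{sigma}. The lower bound needs only a finite mean. It holds at each individual $p$, even for valid tests designed to favour that $p$. For normal observations, $\sigma^2(p)>0$ unless the group size is constant. Thus the exact optimality theorem does not extend to unknown $p$, and the display shows precisely how far it can be extended.

In Section 2, we introduce the notation and the assumptions.

In Section 3, we pass to a one-sided stopping problem.

In Section 4, we give the lower bounds, including a larger one for heavy-tailed group sizes.

In Section 5, we construct the test attaining the main bound, and show that Bernoulli observations can lead to a different order of magnitude.

Appendix A contains the proofs.

\section{Notation and Assumptions}

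Under $H_i$, $i=0,1$, the observations $X_1,X_2,\dots$ are i.i.d.\ with density $f_i$. They are delivered in consecutive groups of sizes $\nu_1,\nu_2,\dots$, which are independent of the observations. The sizes are i.i.d.\ copies of a variable $\nu$ with distribution $p$ on a set $\mathscr G\subset\{1,2,\dots\}$. We write $P_i^p$ and $E_i^p$ for probability and expectation, and put
\[
\mu=E\nu,\qquad N_k=\nu_1+\dots+\nu_k,\qquad
Z_m=\sum_{j=1}^m\log\frac{f_1(X_j)}{f_0(X_j)},\qquad S_k=Z_{N_k}.
\]
We use two assumptions. The first is in force throughout.
\begin{itemize}
\item[(A1)] The two distributions are distinct and mutually absolutely continuous, and $\int f_0^{1-s}f_1^s<\infty$ for all $s$ in a neighbourhood of $[0,1]$.
\item[(A2)] $Z_1$ has a Lebesgue density.
\end{itemize}
Both hold for two interior parameter values of a one-parameter exponential family whose sufficient statistic has a density. We denote $\rho=\int\sqrt{f_0f_1}<1$.

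A test consists of a possibly randomized stopping time $\tau\ge1$, counted in groups, and a terminal decision. We refer to it simply as $\tau$. If a group of size $m$ costs $c(m)$ and $\bar c=Ec(\nu)<\infty$, then the average cost is $\bar c\,E_i^p\tau$ by Wald's identity. So it is enough to count groups.

Let $\mathscr S(p)$ be the class of tests that terminate almost surely under $P_0^p$ and $P_1^p$ and satisfy
\[
P_0^p(\text{reject }H_0)\le\alpha,\qquad P_1^p(\text{accept }H_0)\le\beta .
\]
A test is \emph{universal} if it belongs to $\mathscr S(p)$ for every distribution $p$ on $\mathscr G$. Define
\[
\Delta_i(\tau,p)=E_i^p\tau-\inf_{\tau'\in\mathscr S(p)}E_i^p\tau',
\qquad
\Delta_i(p)=\inf_{\tau\text{ universal}}\Delta_i(\tau,p).
\]
When $\alpha,\beta$ are the error probabilities of an RSPRT under $p$, that RSPRT attains the first infimum (Novikov and Popoca-Jim\'enez, 2021, Theorem 5.1).

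Put $L_1=\log(1/\alpha)$ and $L_0=\log(1/\beta)$. The asymptotic statements below are for fixed $p$ and
\begin{equation}\label{regime}
\alpha,\beta\to0,\qquad \beta L_1^2\to0,\qquad \alpha L_0^2\to0 .
\end{equation}

The smallest sum of the two error probabilities attainable with $m$ observations is $r(m)=E_1\min\{1,e^{-Z_m}\}\le\rho^m$. For $\mu<\infty$, let
\begin{equation}\label{sigma}
\chi(m)=\frac m\mu+\sum_{k=0}^\infty E\,r(m+N_k),\qquad
\sigma^2(p)=\Var\chi(\nu)\in[0,\infty].
\end{equation}
These quantities do not change when the hypotheses are interchanged. We therefore give all arguments for $i=1$, and abbreviate $P=P_1^p$, $E=E_1^p$, $L=L_1$ and $I=E_1Z_1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Reduction to a one-sided stopping problem}

Let $\mu<\infty$, and let $p'$ have the same support as $p$, with $\log(p'/p)$ bounded there. The log-likelihood ratio of $P_1^p$ to $P_0^{p'}$ is the random walk
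\[
S'_k=S_k-\sum_{j=1}^k\log\frac{p'(\nu_j)}{p(\nu_j)} .
\]
Since $Ee^{-S_1'/2}=\sum_m\sqrt{p(m)p'(m)}\,\rho^m\le\rho$, we have
\begin{equation}\label{tail}
P(S'_k\le x)\le e^{x/2}\rho^k .
\end{equation}
This includes $S'=S$. Formulas \eqref{spitzer}--\eqref{G} and Lemma \ref{lem:stop} are written for $S$, but apply equally to $S'$.

Let $T_x=\min\{k\ge0:S_k>x\}$ and $w(x)=Ee^{x-S_{T_x}}\le1$. Let $H=S_{T_0}$ be the first ladder height, and let $U$ be its renewal measure, including the unit mass at $0$. Put $a=ET_0$ and $q=1-Ee^{-H}$. Spitzer's formulas (Siegmund, 1985, Chapter VIII) state that
\[
\log a=\sum_{k\ge1}\frac1kP(S_k\le0),\qquad
\log q=-\sum_{k\ge1}\frac1kE[e^{-S_k};S_k>0].
\]
Hence
\begin{equation}\label{spitzer}
\Lambda:=\frac aq=\exp\Big\{\sum_{k\ge1}\frac1kE\min\{1,e^{-S_k}\}\Big\}\le\frac1{1-\rho}.
\end{equation}
Splitting the path at the ladder epochs gives $ET_x=aU(-\infty,x]$ and $w(x)=q\int_{(x,\infty)}e^{x-y}U(dy)$. Therefore
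\begin{equation}\label{G}
G(x):=ET_x+\Lambda w(x)=a\int\min\{1,e^{x-y}\}\,U(dy).
\end{equation}

For the walk $S$ itself, $1/\Lambda$ is the $L$-number of Lorden (1977), and $EH=a\mu I$. We put
\begin{equation}\label{theta}
\theta(p)=\mu\Lambda=\mu\exp\Big\{\sum_{k\ge1}\frac1kEr(N_k)\Big\},
\qquad \zeta(p)=\frac q{EH}=\frac1{I\theta(p)} .
\end{equation}

The optimality of $T_b$ in the next lemma is classical (see Lorden, 1977). We need it in a quantitative form.

\begin{lemma}\label{lem:stop}
The function $G$ is Lipschitz, $G'=\Lambda w$ almost everywhere, and
\begin{equation}\label{bellman}
\Lambda e^x-G(x)\ge(e^x-1)^+,\qquad 1+EG(x-S_1)-G(x)\ge(1-e^x)^+ .
\end{equation}
For every $b$ and every stopping time $\tau$ with finite mean,
\begin{equation}\label{regret}
E[\tau+G(b-S_\tau)]\ge G(b)+E\sum_{k<\tau}(1-e^{b-S_k})^+ .
\end{equation}
In particular, $T_b$ minimizes $E[\tau+\Lambda e^{b-S_\tau}]$.
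\end{lemma}

\begin{lemma}\label{lem:red}
Let a test satisfy $P_0^{p'}(\text{reject }H_0)\le\alpha$, $P(\text{accept }H_0)\le\beta$ and $E\tau<\infty$. Put $\tau^+=\tau$ if it rejects, and $\tau^+=\min\{k\ge\tau:S'_k>2L\}$ if it accepts. Then
\[
Ee^{-S'_{\tau^+}}\le\alpha+\alpha^2,\qquad E\tau^+\le E\tau+o(1/L),
\]
uniformly over the test and over $p'$.
\end{lemma}

\begin{corollary}\label{cor:known}
Let $b\ge0$. If $Ee^{-S_{T_b}}\ge\alpha$, then $\inf_{\mathscr S(p)}E\tau\ge ET_b-o(1/L)$. If $Ee^{-S_{T_b}}=\alpha$, then also $\inf_{\mathscr S(p)}E\tau\le ET_b$.
\end{corollary}

Under (A2), $U$ has no atoms on $(0,\infty)$, so for small $\alpha$ there is a $b$ with $Ee^{-S_{T_b}}=\alpha$. Whenever (A2) is assumed, $b$ denotes this number and $\lambda=\Lambda e^b$. Since $w(x)\to\zeta$ as $x\to\infty$ (Lemma \ref{lem:bv}),
\begin{equation}\label{b}
b=L+\log w(b)=L+O(1),\qquad G(b)=ET_b+\lambda\alpha,\qquad \lambda\alpha\to\frac1{\mu I}.
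\end{equation}

\section{Lower bounds for universal tests}

\begin{theorem}\label{th:lower}
Assume (A1), (A2) and $\mu<\infty$. Then, under \eqref{regime},
\[
\liminf L_i\,\Delta_i(p)\ge\frac{\sigma^2(p)}2,\qquad i=0,1 .
\]
\end{theorem}

The constant can be understood as follows. By \eqref{b}, the correct threshold is about $L-\log(I\theta(p))$, and $\chi-E\chi(\nu)$ is the influence function of $\log\theta$. The test sees about $L/(\mu I)$ groups, so an estimated threshold has variance about $v=\sigma^2\mu I/L$. To keep the level, its mean has to be raised by $v/2$, and each unit of threshold costs $1/(\mu I)$ groups.

The proof covers arbitrary tests, not only those with an estimated threshold. It applies the type I constraint at one distribution $p'$ within $O(1/L)$ of $p$, in the spirit of the variance bound of Chapman and Robbins (1951). In particular, the theorem remains true if validity is required only in a neighbourhood of $p$.

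\begin{remark}
We have $0\le\chi(m)-m/\mu\le\rho/(1-\rho)$. Hence $\sigma^2(p)$ is finite if and only if $E\nu^2<\infty$, and it is positive whenever $\nu$ is unbounded. When $\rho$ is small, $\sigma(p)$ is close to the coefficient of variation of $\nu$.
\end{remark}

\begin{remark}
For normal observations with a common variance, $\sigma^2(p)>0$ for every non-degenerate $p$. Indeed, if the means are $d$ standard deviations apart, then $r(m)$ is twice the standard normal tail at $d\sqrt m/2$. This is strictly convex in $m\ge0$, so $\chi$ is strictly convex on $[0,\infty)$. Moreover,
\[
\chi(0)=1+\sum_{k\ge1}Er(N_k)=E\chi(\nu).
\]
If $\chi(\nu)$ were constant and $p$ had two support points, $\chi$ would take the same value at three points, which is impossible.
\end{remark}

If $E\nu^2=\infty$, Theorem \ref{th:lower} shows that the order $1/L_i$ cannot be attained. The next result quantifies this.

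\begin{theorem}\label{th:heavy}
Assume (A1), (A2) and $\mu<\infty$. There are $c,C>0$, depending on $f_0,f_1,p$, such that under \eqref{regime}
\[
\Delta_i(p)\ge c\,L_i\,P(\nu>CL_i)-o(1/L_i),\qquad i=0,1 .
\]
In particular, if $P(\nu>m)$ is of order $m^{-s}$ with $1<s<2$, then $\Delta_i(p)$ is at least of order $L_i^{1-s}$.
\end{theorem}

\section{Sharpness of the main bound}

\subsection{A test attaining the bound}

We estimate $\theta(p)$ by a U-statistic whose expectation does not exceed $\theta(p)$. Put
\[
l=\log L,\qquad M=L/l^5,\qquad D=L/l,\qquad
n=\lfloor(L-3D)/I\rfloor,\qquad J=\lfloor n/M\rfloor .
\]
Let $\kappa_0=1$ and
\[
\kappa_j(m_1,\dots,m_j)=\frac1{j!}\sum_{\pi}\ \prod_{\mathcal C\text{ cycle of }\pi}r\Big(\sum_{i\in\mathcal C}m_i\Big),
\]
where $\pi$ runs over the permutations of $1,\dots,j$. Then $0\le\kappa_j\le\rho^j$, and the exponential formula for cycles gives $\sum_{j\ge0}E\kappa_j(\nu_1,\dots,\nu_j)=\Lambda$. Define
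\[
\kappa(m_1,\dots,m_J)=\sum_{j=0}^{J-1}m_{j+1}\,\kappa_j(m_1,\dots,m_j).
\]
For $k\ge J$, let $\hat\theta_k$ be the average of $\kappa(\nu_{i_1},\dots,\nu_{i_J})$ over all ordered $J$-tuples of distinct indices from $1,\dots,k$. Then
\begin{equation}\label{ustat}
1\le\hat\theta_k\le\frac{N_k}{(1-\rho)k},\qquad
0\le\theta(p)-E\hat\theta_k\le\frac{\mu\rho^J}{1-\rho}.
\end{equation}

Let $K=\max\{k:N_k\le n\}$, which becomes known at stage $K+1$. Define
\[
\mathcal A=\Big\{\max_{k\le K+1}\nu_k\le M,\quad K\ge n/l,\quad \max_{k\le K+1}S_k\le L-2D\Big\},
\]
\[
\hat b=L-\log(I\hat\theta_K)+L^{-2}.
\]
Set $\tau_1=T_{\hat b}$ if $\mathcal A$ occurs and no group up to stage $T_{\hat b}$ is larger than $M$. Otherwise set $\tau_1=T_{L+3l}$. For large $L$ we have $|\hat b-L|\le3l$ and $T_{\hat b}>K+1$ on $\mathcal A$. Thus $\tau_1$ is a stopping time and
\begin{equation}\label{sandwich}
T_{L-3l}\le\tau_1\le T_{L+3l}.
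\end{equation}

Define $\tau_0$ in the same way, with the hypotheses interchanged and $\beta$ in place of $\alpha$. The test $\tau^*$ stops at $\min\{\tau_0,\tau_1\}$ and rejects $H_0$ if $\tau_1\le\tau_0$. It does not depend on $p$.

\begin{theorem}\label{th:upper}
Assume (A1) and (A2). There is an $\alpha_0>0$, depending only on $f_0$ and $f_1$, such that $\tau^*$ is universal whenever $\alpha,\beta\le\alpha_0$. If $E\nu^{2+\eta}<\infty$ for some $\eta>0$, then, under \eqref{regime},
\[
\lim L_i\,\Delta_i(\tau^*,p)=\lim L_i\,\Delta_i(p)=\frac{\sigma^2(p)}2,\qquad i=0,1 .
\]
\end{theorem}

\begin{remark}
We do not prove attainment when the second moment is finite but no higher one is. Nor do we claim that Theorem \ref{th:heavy} is sharp. The tuning constants in $\tau^*$ are chosen for the proof, not for use at moderate error levels.
\end{remark}

\subsection{Bernoulli observations}

Without (A2), the excess can be much larger than $1/L$, even if no group has more than two observations.

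\begin{theorem}\label{th:lattice}
Let the observations be Bernoulli, with success probability $\vartheta\in(1/2,1)$ under $H_1$ and $1-\vartheta$ under $H_0$. Let $\mathscr G=\{1,2\}$ and $p(2)=s\in(0,1)$. Put $d=\log\{\vartheta/(1-\vartheta)\}$, and let $\alpha=\beta$ be the error probability under $p$ of the RSPRT that stops when $|S_k|\ge jd$. There are $c,C>0$, depending on $\vartheta$ and $s$, such that for all large integers $j$,
\[
\frac c{\sqrt{L\log L}}\le\Delta_i(p)\le\frac C{\sqrt{L\log L}},\qquad i=0,1 .
\]
\end{theorem}

The test used for this upper bound is valid for all distributions on $\{1,2\}$ but, unlike $\tau^*$, it is tuned to $s$.

\appendix
\section{Appendix}

\subsection{Proofs for Section 3}

\textbf{Proof of Lemma \ref{lem:stop}.}
Differentiating the integral in \eqref{G} gives $G'=\Lambda w$. Since $\int e^{-y}U(dy)=1/q$,
\[
\Lambda e^x-G(x)=a\int(e^{x-y}-1)^+U(dy).
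\]
This is zero for $x\le0$, and the atom at $0$ gives the first inequality in \eqref{bellman}.

For $x\ge0$, conditioning on the first step gives $G(x)=1+EG(x-S_1)$. By \eqref{G}, the function $z\mapsto1+EG(\log z-S_1)-\Lambda z$ is concave on $(0,1]$. It tends to $1$ at $0$ and vanishes at $1$, so it is at least $1-z$. This proves the second inequality.

As $G$ is Lipschitz and $E\tau<\infty$, optional stopping gives
\begin{equation}\label{dynkin}
E[\tau+G(b-S_\tau)]=G(b)+E\sum_{k<\tau}\big[1+EG(x-S_1)-G(x)\big]_{x=b-S_k},
\end{equation}
and \eqref{regret} follows. Finally, $E[\tau+\Lambda e^{b-S_\tau}]\ge G(b)$, with equality for $T_b$ by \eqref{G}. $\Box$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:red}.}
By a change of measure, rejection contributes at most $\alpha$ to $Ee^{-S'_{\tau^+}}$. Acceptance contributes at most $e^{-2L}=\alpha^2$. On acceptance, $\tau^+-\tau$ is at most the number of $k$ with $S'_k\le2L$. By \eqref{tail} and \eqref{regime},
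\[
E(\tau^+-\tau)\le\sum_{k\ge0}\min\{\beta,e^L\rho^k\}\le C\beta(L+L_0)=o(1/L).\qquad\Box
\]

\noindent\textbf{Proof of Corollary \ref{cor:known}.}
With $\lambda=\Lambda e^b$, we have $\lambda\alpha\le\Lambda w(b)\le\Lambda$. The two lemmas, with $p'=p$, give
\[
E\tau^++\lambda(\alpha+\alpha^2)\ge G(b)\ge ET_b+\lambda\alpha,
\]
which proves the first claim. For the second, use the test that rejects when $S_k>b$ and accepts when $S_k\le\log\beta$. $\Box$

\subsection{Proof of Theorem \ref{th:lower}}

We first record some classical renewal theory.

\begin{lemma}\label{lem:bv}
Assume (A2) and $\mu<\infty$. Then $w$ has bounded variation on the line, and $w(x)\to\zeta$ as $x\to\infty$. If $g$ is bounded and integrable on $[0,\infty)$ and vanishes at infinity, then $\int_{[0,x]}g(x-y)U(dy)\to\int_0^\infty g/EH$.
\end{lemma}

\noindent\textbf{Proof.}
We use the Paley--Wiener theorem (Gripenberg et al., 1990, Chapter 2). It states that if $u\in L^1[0,\infty)$ has Laplace transform $\hat u$, and $1+\hat u$ has no zeros in $\re s\ge0$, then $1/(1+\hat u)$ is the transform of a finite signed measure $Q$ on $[0,\infty)$.

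Take $u(x)=P(H>x)-f_H(x)$, where $f_H$ is the density of $H$. Then $1+\hat u(s)=(1-Ee^{-sH})(1+1/s)$. This equals $EH$ at $0$ and has no zeros in $\re s\ge0$. Comparing transforms, $U=Q+Q*\mathrm{Leb}_{[0,\infty)}$, where $Q$ has total mass $1/EH$. Hence $w=q\,Q*v$ with $v(x)=e^x1_{\{x<0\}}+\min\{1,e^x\}$, a function of bounded variation. Both limits follow by dominated convergence. $\Box$

\medskip\noindent\emph{Step 1: a nearby null distribution.}
Fix a function $h$ with finite support and $Eh(\nu)=0$. Put
\[
p_t=p\,(1+th),\qquad y_t(m)=\log(1+th(m)),\qquad t=-\mu I/L .
\]
Take $p'=p_t$, and let $\Lambda'$ be the constant \eqref{spitzer} of the walk $S'$. By dominated convergence, $\Lambda'\to\Lambda$. Define $b'$ by $\Lambda'e^{b'}=\lambda$, so that $b'-b\to0$, and let $T'=\min\{k:S'_k>b'\}$.

Let $\tau$ be a universal test with $E\tau<\infty$. Apply Lemma \ref{lem:red}, then the optimality of $T'$ for $S'$, and then the first inequality in \eqref{bellman} for $S$:
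\[
E\tau^++\lambda(\alpha+\alpha^2)\ge E[T'+\lambda e^{-S'_{T'}}]\ge E[T'+G(b-S'_{T'})].
\]
Here and below, $G$ and $w$ belong to the unperturbed walk $S$. Since $G'=\Lambda w$,
\[
EG(x-S'_1)-EG(x-S_1)=\Lambda\{w(x)Ey_t(\nu)+t\,g_t(x)\},
\]
where
\[
g_t(x)=\frac1tE\int_0^{y_t(\nu_1)}[w(x-S_1+v)-w(x)]\,dv .
\]
Now use \eqref{dynkin} along $S'$, together with the second inequality in \eqref{bellman} and \eqref{b}. Uniformly over the test,
\begin{equation}\label{master}
E\tau-ET_b\ge\Lambda\{W_1\,Ey_t(\nu)+t\,W_2\}-o(1/L),
\end{equation}
where
\[
W_1=E\sum_{k<T'}w(b-S'_k),\qquad W_2=E\sum_{k<T'}g_t(b-S'_k).
\]

By \eqref{tail} and the strong Markov property, the number of visits of $S$ or $S'$ to an interval of unit length has first and second moments bounded in terms of $\rho$ alone. We call this the occupation bound.

\medskip\noindent\emph{Step 2: the term $W_1$.}
For each $\epsilon>0$ and large $L$, we have $S'_k\ge S_k-\epsilon k$ for all $k$. The elementary renewal theorem therefore gives $ET'\le(1+o(1))L/(\mu I)$. Before $T'$ we have $b-S'_k\ge-1$. Since $w(x)\to\zeta$, the occupation bound yields $W_1\le(\zeta+o(1))L/(\mu I)$. Also $0\ge Ey_t(\nu)=-t^2Eh(\nu)^2/2+O(|t|^3)$ and $\Lambda\zeta=1/(\mu I)$. Thus
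\begin{equation}\label{W1}
\Lambda W_1Ey_t(\nu)\ge-\frac{Eh(\nu)^2+o(1)}{2L}.
\end{equation}

\noindent\emph{Step 3: removing the perturbation from $W_2$.}
Put $g(x)=E[h(\nu_1)w(x-S_1)]$. By (A2), each function $x\mapsto Ew(x-Z_m)$ is uniformly continuous. Hence $g$ is continuous and $g_t\to g$ uniformly.

For $x\in[j,j+1]$ and small $|t|$, both $|g_t(x)|$ and $|g(x)|$ are at most a constant times the expected variation of $w$ on $[j-|S_1|-1,\,j+|S_1|+2]$. These bounds are summable over the integers $j$, by Lemma \ref{lem:bv} and $E|S_1|<\infty$. So the occupation bound allows us to replace $g_t$ by $g$ in $W_2$, with error $o(1)$. We claim that
\begin{equation}\label{swap}
W_2=E\sum_{k<T_b}g(b-S_k)+o(1).
\end{equation}
By the same summability, it suffices to compare the sums along $S'$ and $S$ for a continuous function of compact support.

Since $ET_b=O(L)$, the strong law of large numbers gives
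\[
\max_{k\le T_b}|S'_k-S_k|\le|t|\max_{k\le T_b}\Big|\sum_{j\le k}h(\nu_j)\Big|+Ct^2T_b\to0
\]
in probability. Also $P(T_{b-\epsilon}\ne T_{b+\epsilon})\le U(b-\epsilon,b+\epsilon]\to2\epsilon/EH$ for every $\epsilon>0$. Together with $b'-b\to0$, these facts imply $P(T'=T_b)\to1$. By uniform continuity and the occupation bound, the difference of the two sums tends to zero in probability and is bounded in mean square. This proves \eqref{swap}.

\medskip\noindent\emph{Step 4: the limit of $W_2$.}
Let $\Xi=\sum_{j\le T_0}h(\nu_j)$, so that $E\Xi=0$. For $x\ge0$, the sequence $w(x-S_{k\wedge T_0})$ is a bounded martingale. Hence
\[
\bar g(x):=E\sum_{k<T_0}g(x-S_k)=E[\Xi\,w(x-H)].
\]
The first expression shows that $\bar g$ is integrable. The second shows that it is bounded and vanishes at infinity. Splitting at the ladder epochs, the expectation in \eqref{swap} equals $\int_{[0,b]}\bar g(b-y)U(dy)$. Moreover, $w(x)=e^x$ for $x<0$, so
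\[
\int_0^Aw(x-H)\,dx=1-e^{-H}+\int_0^Aw-\int_{A-H}^Aw .
\]
We have $E[(1+H)e^{\epsilon T_0}]<\infty$ for small $\epsilon$, because $P(T_0>k)\le\rho^k$ and $H$ is at most the last increment. Letting $A\to\infty$ and using Lemma \ref{lem:bv}, we obtain
\[
\lim W_2=\frac{E[\Xi(1-e^{-H})]-\zeta E[\Xi H]}{EH}.
\]

Changing the size distribution from $p$ to $p_u=p(1+uh)$ multiplies the law of the path up to $T_0$ by $\prod_{j\le T_0}(1+uh(\nu_j))$. The derivative of this factor at $u=0$ is $\Xi$, and the moment bound above permits differentiation under the expectation. So the limit just found is the derivative of $q/EH=\zeta(p_u)$ at $u=0$. By \eqref{theta},
\[
\frac{d}{du}\log\theta(p_u)\Big|_{u=0}
=\frac{E[\nu h(\nu)]}\mu+\sum_{k\ge1}E[h(\nu_1)r(N_k)]=E[h(\nu)\chi(\nu)].
\]
Thus $W_2\to-\zeta E[h(\nu)\chi(\nu)]$. Combining this with \eqref{master}, \eqref{W1} and Corollary \ref{cor:known},
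\[
\liminf L\Delta_1(p)\ge E[h(\nu)\chi(\nu)]-\tfrac12Eh(\nu)^2 .
\]
Finally, take $h(\nu)=\{\chi(\nu)-E[\chi(\nu)\mid\nu\le m]\}1_{\{\nu\le m\}}$. The right-hand side becomes $\frac12P(\nu\le m)\Var(\chi(\nu)\mid\nu\le m)$. As $m\to\infty$ this tends to $\sigma^2(p)/2$, whether finite or not. $\Box$

\subsection{Proof of Theorem \ref{th:heavy}}

Let $m=L/\log(1/\rho)$ and $\epsilon=P(\nu>m)$. Let $\tilde P$ and $\tilde E$ refer to $H_1$ with $p$ conditioned on $\nu\le m$. Given a universal test with $E\tau<\infty$, form $\tau^+$ with the walk $S$. This rule does not involve $p$, so $\tilde Ee^{-S_{\tau^+}}\le\alpha+\alpha^2$ as well. With $F=G(b-S_{\tau^+})$, \eqref{regret} and \eqref{b} give
\[
E\tau^+-ET_b\ge\lambda\alpha-EF .
\]
If a group larger than $m$ arrives by stage $\tau^+$, then $S_{\tau^+}=Z_j$ for some $j>m$. Since $G(x)\le Ce^{x/2}$, this event contributes at most $Ce^{b/2}\sum_{j>m}\rho^j=O(\sqrt\alpha)$ to $EF$. The other paths contribute $\tilde E[(1-\epsilon)^{\tau^+}F]$.

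Let $k=\lfloor L/(2\mu I)\rfloor$ and $\delta=1-(1-\epsilon)^k$. Since $\mu<\infty$, we have $\delta=(1+o(1))k\epsilon\to0$. Choose $x_0$ with $G(x)\le\Lambda e^x/2$ for $x\ge x_0$. If $\tau^+>k$ or $S_{\tau^+}\le b-x_0$, then
\[
(1-\epsilon)^{\tau^+}F\le(1-\delta)\lambda e^{-S_{\tau^+}} .
\]
In the remaining case, the event $B=\{T_{b-x_0}\le k\}$ occurs, and this inequality fails by at most $\delta\Lambda e^{x_0}$. By the strong law, $\tilde P(B)\le P(B)/(1-\delta)\to0$. Therefore
\[
E\tau^+-ET_b\ge\delta\{\lambda\alpha-o(1)\}-O(\sqrt\alpha).
\]
Lemma \ref{lem:red}, Corollary \ref{cor:known} and \eqref{b} complete the proof. $\Box$

\subsection{Proof of Theorem \ref{th:upper}}

We need a renewal estimate that is uniform over a growing class of size distributions. The contour shift in its proof is a standard device (cf.\ Stone, 1965).

\begin{lemma}\label{lem:uniform}
Assume (A2), and let $L$ exceed a constant depending only on $f_0,f_1$. If $p$ is supported on $[1,M]$ and $\mu\le4l$, then for all $x,y\ge D$,
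\[
\Big|\frac{w(x)}\zeta-1\Big|\le L^{-3},\qquad
\Big|ET_x-ET_y-\frac{x-y}{\mu I}\Big|\le L^{-3}.
\]
\end{lemma}

\noindent\textbf{Proof.}
All constants in this proof depend only on $f_0,f_1$. Put $\phi(s)=Ee^{sZ_1}$ and $\Phi(s)=E\phi(s)^\nu$. We first show that
\begin{equation}\label{strip}
|1-\Phi(s)|\ge\frac{c\min\{|s|,1\}}\mu\qquad\text{for }|\re s|\le\gamma:=\frac{c_2}{M\mu^2}.
\end{equation}

Let $s=iu$ with $u>0$. By (A2), $|1-\Phi(iu)|\ge1-|\phi(iu)|\ge c\min\{u^2,1\}$. This suffices for $u\ge c_0/\mu$.

For $u<c_0/\mu$ with $c_0$ small, the argument $\omega$ of $\phi(iu)$ lies between $Iu/2$ and $2Iu$, and $|\phi(iu)|\ge1-Cu^2$. Then $\im\phi(iu)^m\ge\omega/\pi$ for $m\le2\mu$, and $\im\phi(iu)^m\ge0$ for $m\le\pi/\omega$. By Markov's inequality, $P(\nu\le2\mu)\ge1/2$ and $P(\nu>\pi/\omega)\le\mu\omega/\pi$. On the latter event use the Cauchy--Schwarz inequality and $(\im z)^2\le2(1-\re z)$ for $|z|\le1$. With $\Gamma=|1-\Phi(iu)|$, we get
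\[
\Gamma\ge\im\Phi(iu)\ge\frac\omega{2\pi}-\sqrt{\frac{2\Gamma\mu\omega}\pi}.
\]
Hence $\Gamma\ge\omega/(32\pi\mu)$. By conjugation, \eqref{strip} holds on the whole imaginary axis.

For $|s|\le c_1/M$ with $c_1$ small, $\phi(s)^m-1=mIs(1+O(c_1))$ for all $m\le M$, so $|1-\Phi(s)|\ge\mu I|s|/2$. In the rest of the strip, $|\Phi'|\le C\mu$, so moving off the axis changes $\Phi$ by at most $Cc_2/(M\mu)$. For small $c_2$ this proves \eqref{strip}.

Let $T_-=\min\{k\ge1:S_k\le0\}$. For imaginary $s$, the Wiener--Hopf factorization (Feller, 1971, XVIII.3) reads
\begin{equation}\label{WH}
1-\Phi(s)=(1-Ee^{sH})\big(1-E[e^{sS_{T_-}};T_-<\infty]\big).
\end{equation}
It extends analytically to the strip. Indeed, $Ee^{sH}\le a\Phi(s)<\infty$ for small $s>0$, and $E[e^{-S_{T_-}};T_-<\infty]\le1$ by a change of measure. The latter bound also shows that the second factor has modulus at most $2$ there. So $|1-Ee^{sH}|\ge|1-\Phi(s)|/2$.

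Laplace inversion of $\min\{1,e^x\}$ in \eqref{G} gives the absolutely convergent integral
\[
G(x)=\frac a{2\pi i}\int_{\re s=-\gamma}\frac{e^{-sx}\,ds}{s(1+s)(Ee^{sH}-1)} .
\]
Move the contour to $\re s=\gamma$. By \eqref{strip}, the only singularity crossed is the double pole at $0$, and on the new line the integrand has modulus at most $C\mu e^{-\gamma x}|s|^{-2}$. Since $a\le1/(1-\rho)$,
\[
G(x)=\frac{x+1+EH^2/(2EH)}{\mu I}+O(\mu\gamma^{-1}e^{-\gamma x}).
\]
For $x\ge D-1$ we have $\gamma x\ge cl^2$, so the remainder is $O(L^{-8})$.

By \eqref{G}, $G(x+v)-G(x)\le(e^v-1)\Lambda w(x)$ for every real $v$. Taking $v=\pm L^{-4}$ gives $\Lambda w(x)=1/(\mu I)+O(L^{-4})$ for $x\ge D$. Both claims follow, since $w/\zeta=\mu I\Lambda w$ and $ET_x=G(x)-\Lambda w(x)$. $\Box$

\medskip\noindent\emph{Step 1: the estimator at the index $K$.}
Suppose that all sizes are at most $M$, so that $J\le K\le n$. Let $\mathscr E_k$ be generated by the unordered sample $\nu_1,\dots,\nu_k$ and by $\nu_{k+1},\nu_{k+2},\dots$ By symmetry, $\hat\theta_k=E[\hat\theta_j\mid\mathscr E_k]$ for $k\ge j\ge J$; this is the well-known reverse martingale property of U-statistics. Moreover, $\{K=k\}=\{N_k\le n<N_{k+1}\}\in\mathscr E_k$. Summing over the values of $K$ and using Jensen's inequality, we obtain
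\begin{equation}\label{reverse}
E\hat\theta_K=E\hat\theta_J\le\theta(p),\qquad
E[\Psi(\hat\theta_K);K\ge k]\le E\Psi(\hat\theta_k)
\end{equation}
for every $k\ge J$ and every non-negative convex $\Psi$.

\medskip\noindent\emph{Step 2: validity.}
Let $p$ be arbitrary. We show that $P_0^p(\tau_1<\infty)\le\alpha$. The threshold $L+3l$ is crossed with probability at most $\alpha L^{-3}$. Stopping at $T_{\hat b}$ requires all sizes so far to be at most $M$, so we may assume $P(\nu\le M)>0$.

Let $\tilde p$ be $p$ conditioned on $\nu\le M$, and mark its characteristics with a tilde. Every finite sequence of sizes not exceeding $M$ is at least as probable under $\tilde p$ as under $p$. By a change of measure, the $P_0^p$-probability of stopping at $T_{\hat b}$ is therefore at most
\begin{equation}\label{level}
\tilde E\big[e^{-\hat b}\,\tilde w(\hat b-S_{K+1});\mathcal A\big].
\end{equation}
On $\mathcal A$ we have $\hat b-S_{K+1}\ge D$.

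If $\tilde\mu\le4l$, then Lemma \ref{lem:uniform}, \eqref{theta} and \eqref{reverse} bound \eqref{level} by $\alpha e^{-L^{-2}}(1+L^{-3})$.

If $\tilde\mu>4l$, then $N_{\lceil n/l\rceil}$ has mean at least $4n$ and summands in $[0,M]$. Chernoff's bound gives $\tilde P(K\ge n/l)\le e^{-n/(2M)}$, so \eqref{level} is at most $\alpha L^3e^{-cl^5}$.

In both cases the total is at most $\alpha$ for large $L$, uniformly in $p$. The same argument applies to $\tau_0$, and termination follows from \eqref{sandwich}. Hence $\tau^*$ is universal.

\medskip\noindent\emph{Step 3: comparison with $T_b$.}
Now fix $p$ with $E\nu^{2+\eta}<\infty$. Call an event negligible if its probability is $O(L^{-1-\delta})$ for some $\delta>0$. By \eqref{b} and \eqref{sandwich},
\[
|\tau_1-T_b|\le V:=T_{L+3l}-T_{L-3l}.
\]
By \eqref{tail}, $V$ exceeds $k$ with probability at most $L^3\rho^k$, under both $p$ and $\tilde p$. So its expectation over a negligible event is $o(1/L)$.

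Couple the experiments for $p$ and $\tilde p$ so that they agree until the first group larger than $M$. They separate by stage $T_{L+3l}$ with probability at most $P(\nu>M)ET_{L+3l}=O(LM^{-2-\eta})$, so this event is negligible. Consequently,
\[
E(\tau_1-T_b)=\tilde E(\tau_1-T_b)+o(1/L),\qquad w(b)=\tilde w(b)+o(1/L).
\]
Since $\tilde\theta\to\theta(p)$, the second relation, Lemma \ref{lem:uniform} and \eqref{b} give
\[
b=L-\log(I\tilde\theta)+o(1/L).
\]

Fix $\epsilon\in(0,1)$ and put $k=\lfloor(1-\epsilon)L/(\mu I)\rfloor$. The Marcinkiewicz--Zygmund inequality and Chernoff's bound give, respectively,
\begin{equation}\label{K}
\tilde P(K<k)\le P(N_k>n)=O(L^{-1-\eta/2}),\qquad \tilde P(K<n/l)\le e^{-cl^5}.
\end{equation}
Under $\tilde P$ we have $N_{K+1}\le n+M$. So the last condition in $\mathcal A$ can fail only if $\max_{j\le n+M}(Z_j-jI)>D/2$. By Doob's inequality this has probability $O(L^2/D^4)$. Thus the complement of $\mathcal A$ is negligible under $\tilde P$.

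On $\mathcal A$, condition on the data up to stage $K+1$ and apply Lemma \ref{lem:uniform}. Since $|\hat b-b|\le6l$, we get $\tilde E(\tau_1-T_b)=\tilde E(\hat b-b)/(\tilde\mu I)+o(1/L)$.

Let $\Psi(x)=x-1-\log x$. By \eqref{ustat} and \eqref{reverse}, $\tilde E\hat\theta_K/\tilde\theta=1+O(\rho^J)$. Hence $\tilde E(\hat b-b)=\tilde E\Psi(\hat\theta_K/\tilde\theta)+o(1/L)$. By \eqref{ustat}, $\Psi(\hat\theta_K/\tilde\theta)\le Cn/K$, so by \eqref{K} the event $K<k$ contributes $o(1/L)$. The second part of \eqref{reverse} now yields
\begin{equation}\label{cost}
E\tau_1-ET_b\le\frac{\tilde E\Psi(\hat\theta_k/\tilde\theta)}{\tilde\mu I}+o(1/L).
\end{equation}

\noindent\emph{Step 4: the variance.}
The orthogonal decomposition of a U-statistic (Hoeffding, 1948) gives
\[
\hat\theta_k-\tilde E\hat\theta_k=\frac1k\sum_{i=1}^k\xi(\nu_i)+R,\qquad
\xi(m)=\sum_{i=1}^J\big(\tilde E[\kappa\mid\nu_i=m]-\tilde E\kappa\big).
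\]
The variance of the component of order $j$ is $\binom Jj/\binom kj\le(J/k)^j$ times the variance of the corresponding component of the symmetrized kernel. Hence $\tilde ER^2\le(J/k)^2\tilde E\kappa^2=o(1/L)$.

The $j$th term of $\kappa$ contributes at most $C(j+1)\rho^jm$ to $|\xi(m)|$. Thus $|\xi(m)|\le Cm$. By dominated convergence, $\xi(m)$ tends to the derivative of $\theta$ at $p$ in the direction of the point mass at $m$, which by \eqref{theta} is $\theta(p)\{\chi(m)-E\chi(\nu)\}$.

It follows that the mean of $k(\hat\theta_k/\tilde\theta-1)^2$ tends to $\sigma^2(p)$. These variables are uniformly integrable, because $k^{-1/2}\sum\xi(\nu_i)$ has bounded moments of order $2+\eta$ and $k\tilde ER^2\to0$. Now $\Psi(x)\le(x-1)^2/(2\min\{x,1\})$, while $\hat\theta_k/\tilde\theta$ is bounded away from zero and tends to $1$ in probability. Therefore
\[
k\,\tilde E\Psi(\hat\theta_k/\tilde\theta)\le\sigma^2(p)/2+o(1).
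\]
Insert this in \eqref{cost}, use $\tau^*\le\tau_1$ and Corollary \ref{cor:known}, and let $\epsilon\to0$. We obtain $\limsup L\Delta_1(\tau^*,p)\le\sigma^2(p)/2$. Theorem \ref{th:lower} gives the opposite inequality. $\Box$

\subsection{Proof of Theorem \ref{th:lattice}}

Write $P^u$ and $E^u$ for $H_1$ with $p(2)=u$, so that $P=P^s$. Put $b=(j-\frac12)d$, $T=T_b$ and $t=(L\log L)^{-1/2}$.

\medskip\noindent\emph{Step 1: the overshoot.}
The ladder height is $d$ or $2d$. Let $\gamma=\gamma(u)=P^u(H=2d)$. With $\phi=\vartheta y+(1-\vartheta)/y$, the factorization \eqref{WH} is an identity between Laurent polynomials in $y$. Its left-hand side is $(1-\phi)(1+u\phi)$, and its first factor is $(1-y)(1+\gamma y)$. For $u>0$, substitute $y=-1/\gamma$, where $\phi<0$. This gives
\[
u=\frac\gamma{\vartheta+(1-\vartheta)\gamma^2}.
\]
So $\gamma$ maps $[0,1]$ onto itself and has a continuous positive derivative.

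The probabilities $\pi_j$ that $jd$ is a ladder point satisfy $\pi_0=1$ and $\pi_j=1-\gamma\pi_{j-1}$. Hence $z_j(u):=e^{jd}E^ue^{-S_T}=e^{-d}+(1-e^{-d})\pi_j$ satisfies
\begin{equation}\label{z}
|z_j(u)-z(u)|\le\gamma(u)^j,\qquad z(u)=e^{-d}+\frac{1-e^{-d}}{1+\gamma(u)}.
\end{equation}
The derivative of $z$ is continuous and negative on $[0,1]$.

The walk reaches $-jd$ or below with probability at most $e^{-jd}$. Thus $0\le z_j(s)-\alpha e^{jd}\le e^{-jd}$, and $L=jd+O(1)$. The RSPRT stops by stage $T$, so Corollary \ref{cor:known} gives $\inf_{\mathscr S(p)}E\tau=ET+o(1/L)$.

\medskip\noindent\emph{Step 2: the lower bound.}
Given a universal test with $E\tau<\infty$, form $\tau^+$ with the walk $S$, and let $B=\{\tau^+\ne T\}$. Since $|b-S_k|\ge d/2$ for all $k$, Lemmas \ref{lem:stop} and \ref{lem:red} give
\[
E\tau-ET\ge(1-e^{-d/2})P(B)-o(1/L).
\]
Validity at $u=s-t$ gives
\[
\alpha+\alpha^2\ge E^ue^{-S_{\tau^+}}\ge e^{-jd}\{z_j(u)-P^u(B)\}.
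\]
By \eqref{z}, it follows that $P^u(B)\ge ct$.

By \eqref{tail}, we can choose $k=\lceil CL\rceil$ with $P^u(T>k)\le1/L$. Let $R$ be the log-likelihood ratio of $u$ to $s$ for the first $k$ sizes. It is a sum of $k$ independent terms of size $O(t)$, and $E^uR=O(kt^2)=O(1/\log L)$. By Hoeffding's inequality, $P^u(R>C_1)\le1/L$ for a large constant $C_1$. The event $B\cap\{T\le k\}$ is determined at stage $k$, so
\[
P(B)\ge e^{-C_1}\{P^u(B)-2/L\}\ge ct .
\]
This proves the lower bound.

\medskip\noindent\emph{Step 3: the upper bound.}
Now let $k=\lfloor j/3\rfloor$, so that $S_k\le2jd/3$ and $T>k$. Let $V$ be the number of groups of size two among the first $k$. For a constant $A$ to be chosen, let $v$ be the least integer with $P(V\le v)\ge At$, and put $y_0=s-v/k$.

Binomial tails are asymptotically equivalent to normal tails up to $o(k^{1/6})$ standard deviations (Feller, 1968, VII.6). Therefore
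\[
P(V\le v)\sim At,\qquad ky_0\sim\sqrt{ks(1-s)\log L}.
\]
In particular, $ky_0t$ has a positive limit that does not depend on $A$.

Let $F=\{V\le v\}\cup\{V\ge k(1+s)/2\}$. Reject at $T_{b+d}$ if $F$ occurs, and at $T$ otherwise. The mean of this stopping time under $P$ is at most $ET+CP(F)=ET+O(t)$. We check that its type I error is at most $\alpha$ at every $u\in[0,1]$. Fix a small $\epsilon>0$.

If $u<s-\epsilon$ or $u>(3+s)/4$, then $P^u(F)\to1$ uniformly. The error is then at most $e^{-jd}(e^{-d}+o(1))$, which is less than $\alpha$ because $z(s)>e^{-d}$.

For the remaining $u$, condition on the first $k$ groups and use \eqref{z}. The error is at most
\[
e^{-jd}\{z(u)-c_0P^u(F)+O(e^{-cL})\},\qquad c_0=e^{-d}(1-e^{-d}).
\]
Since $\alpha e^{jd}=z(s)+O(e^{-cL})$, it suffices to show that
\begin{equation}\label{slack}
z(s)-z(u)+c_0P^u(F)\ge cL^{-2}.
\end{equation}
There are four cases.
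\begin{itemize}
\item If $u\ge s+L^{-2}$, then \eqref{slack} follows from $z'\le-c$.
\item If $s\le u<s+L^{-2}$, then $z(u)\le z(s)$ and $P^u(F)\ge At-kL^{-2}\ge At/2$.
\item If $u=s-y$ with $0\le y\le y_0$, then on $\{V\le v\}$ the log-likelihood ratio of $u$ to $s$ is at least
\[
k\int_u^s\frac{x-v/k}{x(1-x)}\,dx\ge2ky_0y .
\]
So $P^u(F)\ge At(1+2ky_0y)\ge A(t+cy)$. As $z(u)-z(s)\le Cy$, \eqref{slack} holds for large $A$.
\item If $u=s-y$ with $y_0<y\le\epsilon$, then $v\ge ku$, so $P^u(F)\ge1/3$ for large $j$. As $z(u)-z(s)\le C\epsilon$, \eqref{slack} holds for small $\epsilon$.
\end{itemize}
Combine this rejection rule with its mirror image for acceptance. The resulting test is universal and has excess $O(t)$ under both hypotheses. $\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics} 22, 581--586.

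Degenne, R. and Serr\'e, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Feller, W. (1968). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. Wiley.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Fischer, L. and Ramdas, A. (2026). Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. \emph{IEEE Transactions on Information Theory} 72(4). arXiv:2410.16076.

Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). \emph{Volterra Integral and Functional Equations}. Cambridge University Press.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. \emph{Annals of Statistics} 5, 1--21.

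Mukhopadhyay, N. and de Silva, B. M. (2008). Theory and applications of a new methodology for the random sequential probability ratio test. \emph{Statistical Methodology} 5, 424--453.

Novikov, A. and Popoca-Jim\'enez, X. I. (2021). Optimal group-sequential tests with groups of random size. arXiv:2110.04194.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d.\ models. arXiv:2609.05752.

Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.

Stone, C. (1965). On moment generating functions and renewal theory. \emph{Annals of Mathematical Statistics} 36, 1298--1301.

Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. \emph{Annals of Mathematical Statistics} 19, 326--339.

\endgroup
\end{document}
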